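# Removing Symmetry Increase with Time Delays: A Sharp Equivariant Takens Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that learn dynamics from partial observations rely on Takens' theorem, which says that a finite window of readings generically determines the hidden state. The theorem does not cover equivariant learning, because symmetric systems and equivariant sensors are not generic. For continuous groups there is a further obstacle: a sensor can increase symmetry at every reading, and a stationary state offers no fresh readings. In this paper, we solve the reconstruction problem for every compact Lie group, for both diffeomorphisms and sampled flows: (i) we prove that generic drift along group orbits lowers the symmetry of a window to the infimum attainable with arbitrarily many channels; (ii) we show that generic reconstruction is possible exactly when the state space $M$ embeds equivariantly in some number of copies of the sensor space, and that $\dim M+\dim(M/G)+1$ readings then suffice; (iii) for every window longer than the largest orbit dimension, we give explicit inequalities that are necessary and sufficient for generic reconstruction. They determine the context length of exact smooth forecasting, which can exceed the classical count by an unbounded factor.

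## 1 Introduction

Equivariant models are increasingly used to learn physical dynamics from data (Maierhofer, 2026; Rivas et al., 2026). When the state is hidden, such a model receives a window of past readings. The standard justification is Takens' theorem: for a generic system on a $d$-dimensional manifold and a generic scalar sensor, $2d+1$ readings determine the state (Takens, 1981; Sauer et al., 1991). For a sensor with values in $V$, the corresponding rule for the window length $n$ is $n\dim V>2d$.

Symmetry removes this justification. An equivariant sensor may return a reading that is more symmetric than the state, and then it confuses different orientations of that state. For example, every quadrupole tensor is unchanged by three half-turns, however asymmetric the body that produced it. This raises the *equivariant Takens problem*: which sensor spaces allow generic reconstruction, and how long must the window be?

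The static version is classical. Under a local embeddability hypothesis, Wasserman (1969) showed that $2d+1$ independent equivariant sensors generically embed the state space. King and Stewart (1992) proposed a symmetric version of Takens' theorem, which Nikulchev (2026) describes as addressing discrete symmetries. Jones (2001) devoted a thesis to the question.[^1] Recent work on equivariant model reduction still quotes the classical count (Maierhofer, 2026).

[^1]: We cite this thesis from memory and could not consult it. We claim no priority for qualitative statements in which a single reading can realize every isotropy group of the state space, as in the finite-group case.

To our knowledge, neither an exact criterion for general compact groups nor an exact window length was known. The difficulty is that delayed readings are not independent channels. They can be strongly dependent on periodic orbits, and such orbits cannot be perturbed away.

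We approach this through the **symmetry infimum** of Lin et al. (2026). For static encoders, they identify the least symmetry that a feature space permits, show how it drops at high multiplicity, and count the dimension of the inputs on which it is exceeded. We ask whether time can supply the multiplicity. Our contributions are as follows:

- In §3, we prove that a single channel attains the high-multiplicity infimum even on a periodic orbit, provided that its drift is generic.
- In §4, we give three counting conditions on the window length and evaluate them for common sensors.
- In §5, we prove that these conditions are necessary and sufficient. In particular, once $n$ exceeds the orbit dimension, $n$ delays give generic embeddings exactly when $n$ independent channels do.

## 2 Preliminaries

**Systems and sensors.** A compact Lie group $G$, with Lie algebra $\mathfrak g$, acts smoothly on a compact $d$-manifold $M$ without boundary. The sensor space $V$ is a finite-dimensional real orthogonal representation. Function spaces carry the $C^\infty$ topology.

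The space of *systems* $\mathcal D$ is either the space of equivariant diffeomorphisms or the space of equivariant vector fields. All results hold for both choices. We write $\varphi$ for the diffeomorphism or for the time-one map. A *sensor* is an element $h$ of $\mathcal H=C^\infty_G(M,V)$. The window map is the equivariant map
$$\Phi_n=(h,\;h\circ\varphi,\;\dots,\;h\circ\varphi^{n-1}):M\to V^n .$$

**Symmetry of states.** Let $x\in M$ have isotropy group $H=G_x$. A *slice* $\Sigma_x$ is an $H$-invariant complement of $T_x(Gx)$ in $T_xM$. Superscripts denote fixed-point sets. The number $q_x=\dim\Sigma_x^H$ counts the directions in which the orbit can be deformed without losing symmetry. We put
$$q=\max_x q_x=\dim(M/G),\qquad o=\max_x\dim Gx,\qquad W_H=N_G(H)/H .$$

For closed subgroups $H\subseteq K$, the conjugates of $K$ that contain $H$ form a finite union of compact manifolds. Its largest dimension is denoted $\alpha(H,K)$. This is the correction term of Ihrig and Golubitsky (1984).

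**Symmetry infimum.** Every reading of a state with isotropy $H$ lies in $V^H$. The symmetry infimum $I_G(V,H)$ is the least orbit type in $V^H$. We also use the *saturation*
$$\widehat H=\{g\in G: gv=v\text{ for all }v\in V^H\},$$
and call $H$ **saturated** if $\widehat H=H$. The pointwise stabilizer of any subset of $V$ is saturated. Lin et al. (2026) show that $I_G(V^t,H)=(\widehat H)$ for $t>\dim G$. Thus $\widehat H$ is the symmetry that no number of channels can remove.

**Example 2.1 (Quadrupole sensor).** Let $G=SO(3)$ act by conjugation on the space $V_{l=2}$ of traceless symmetric matrices. The trivial subgroup is saturated, but its symmetry infimum is $(D_2)$. If $G_x$ is trivial and $\varphi(x)=x$, the window at $x$ is constant. Then $\Phi_n$ fails to be injective on $Gx$, for every sensor and every $n$.

## 3 The Infimum of Symmetry along Trajectories

An orbit $Gx$ has *period* $p$ if $p\ge1$ is least with $\varphi^p(x)=\gamma x$ for some $\gamma\in G$. The element $\gamma$ is its **drift**. It normalizes $H=G_x$, because $\varphi$ preserves isotropy groups. The readings $v_i=h(\varphi^ix)$ then satisfy
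$$v_{i+p}=\gamma v_i. \tag{1}$$

A sensor can choose only $p$ of these vectors freely, and possibly $p=1$. Example 2.1 shows that this may be too few. The next theorem shows that the failure is caused by an exceptional drift.

Let $\Gamma$ be the closed subgroup generated by $H$ and $\gamma$. We call $\gamma\in N_G(H)$ **regular** if $\mathfrak g^\Gamma\subseteq\operatorname{Lie}\Gamma$. This depends only on the class of $\gamma$ in $W_H$.

**Theorem 3.1 (Drift Attains the Infimum).** *Let $H\subseteq G$ be closed.*

*(a) The regular classes are dense in $W_H$.*

*(b) Let $\gamma$ be regular, $p\ge1$ and $n>\dim G/H$. For almost every $(v_0,\dots,v_{p-1})\in(V^H)^p$, the first $n$ terms of the sequence (1) have common stabilizer $\widehat H$.*

*Remark.* Part (a) is a form of the known genericity of maximal drift (Field, 1980; Krupa, 1990). Part (b) is the new ingredient. For $p=n$ it recovers the high-multiplicity infimum of Lin et al. (2026). For $p=1$ it says that one free vector achieves the same.

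## 4 Computation of the Context Length

A window map can fail in three ways. It can increase symmetry, merge two orbits, or annihilate a tangent vector. We attach a condition to each.

Let $H=G_x$. For an irreducible real $H$-representation $U$, let $a_U$ and $b_U$ be its multiplicities in $T_xM$ and $V$. Put $e_U=\dim\operatorname{End}_H(U)\in\{1,2,4\}$.

- **(C1) Symmetry.** For every $x$ and every saturated $K\supsetneq H$,
$$n(\dim V^H-\dim V^K)>q_x+\alpha(H,K).$$
- **(C2) Separation.** For all $x,y$ in different orbits with $G_x=G_y=H$,
$$n\dim V^H>q_x+q_y+\dim W_H .$$
- **(C3) Immersion.** For every $x$ and every irreducible $U\subseteq\Sigma_x$,
$$e_U(nb_U-a_U+1)>q_x .$$

These are finitely many distinct linear inequalities in $n$, and they do not involve the dynamics.

**Proposition 4.1.** *If $M$ embeds equivariantly in $V^t$ for some $t$, then (C1)–(C3) hold for every $n\ge d+q+1$.*

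**Example 4.2.** Let $G$ act freely, with $d\ge9$. Table 1 gives the least $n$ satisfying (C1)–(C3). By Theorem 5.1 below, this is the least window length for which embeddings are generic. The calculation is in §C.2.

**Table 1:** Window lengths for free actions.

| $G$ | Sensor | Classical count | Exact length | Deciding condition |
|---|---|---|---|---|
| $SO(3)$ | one vector | $\lceil(2d+1)/3\rceil$ | $\lfloor 2d/3\rfloor$ | (C2) |
| $O(3)$ | one vector | $\lceil(2d+1)/3\rceil$ | $d$ | (C1) |
| $SO(3)$ | one quadrupole | $\lceil(2d+1)/5\rceil$ | $\lceil d/2\rceil$ | (C1) |
| $\mathbb Z_2$ | one odd and $2d$ even scalars | $1$ | $d+1$ | (C1) |

## 5 Density of Delay Embeddings

### 5.1 Genericity of Reconstruction

**Theorem 5.1 (Equivariant Takens Theorem).** *For $n>o$, the following are equivalent.*

1. *$\Phi_n$ is an embedding for an open dense set of pairs in $\mathcal D\times\mathcal H$.*
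2. *Conditions (C1)–(C3) hold.*
3. *Embeddings are dense in $C^\infty_G(M,V^n)$.*

For finite groups $o=0$, so every $n$ is covered. For the trivial group and $V=\mathbb R$, the conditions reduce to Takens' bound $n\ge2d+1$.

**Corollary 5.2.** *Window maps of some length are generically embeddings if and only if $M$ embeds equivariantly in some $V^t$. In that case $n=d+q+1\le2d+1$ suffices, whatever $G$, $V$ and $t$ are.*

### 5.2 Guidelines for Equivariant Forecasting

An *exact forecaster of context $n$* is a smooth map $F:V^n\to V$ with $h\circ\varphi^n=F\circ\Phi_n$.

**Corollary 5.3.** *Suppose that $M$ embeds equivariantly in some $V^t$, and let $n>o$. If (C1)–(C3) hold, an equivariant exact forecaster of context $n$ exists on an open dense set of pairs. Otherwise, there is a nonempty open set of pairs with no exact forecaster of context $n$, equivariant or not.*

For **choosing a context length**, one should count fixed-point dimensions. In particular, extra invariant channels leave (C1) unchanged, as in the last row of Table 1.

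For **systems constrained to have no drift**, such as invariant gradient flows, Example 2.1 remains relevant. At an equilibrium with isotropy $H$, reconstruction requires the sensor space itself to satisfy $I_G(V,H)=(H)$.

## 6 Conclusion

For generic symmetric dynamics, time delays remove exactly the symmetry increase that additional channels can remove. This gives a complete criterion for generic equivariant reconstruction, and an exact answer for each window length $n>o$. We do not classify the windows with $n\le o$. The results concern invertible dynamics and noiseless readings, and they give no sample-complexity bounds.

## A Backgrounds

### A.1 Slices and Orbit Types

We use the following standard facts (Bredon, 1972; Field, 2007).

**Tubes.** Let $H=G_x$ and let $\Sigma$ be any slice at $x$. A neighborhood of $Gx$ is equivariantly diffeomorphic to a neighborhood of the zero section of $G\times_H\Sigma$. We write $\iota(\sigma)=[e,\sigma]$, with $D\iota_0$ the inclusion of $\Sigma$, and suppress the restriction to small $\sigma$.

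We call $\iota(\Sigma^H)$ the *disc* at $x$. Its points lie in distinct orbits. They all have isotropy $H$ and tangent representation $\mathfrak g/\mathfrak h\oplus\Sigma$. Countably many discs meet every orbit of $M$, and we may take them with one fixed $H$ from each conjugacy class.

**Orbit types.** Compact $G$-manifolds and representations have finitely many orbit types. In a representation $Y$, the set $\{u\in Y^H:G_u=H\}$ is open in $Y^H$.

If $K\supseteq H$ is an isotropy group in $Y$, the points of $Y^H$ of type $(K)$ form a finite union of submanifolds, with largest dimension
$$\dim Y^K+\alpha(H,K). \tag{2}$$
Indeed, $u\mapsto G_u$ fibers this set over the conjugates of $K$ containing $H$, and each fiber is open in a conjugate of $Y^K$. This is the count used by Lin et al. (2026, App. D).

**Free germs.** Equivariant germs along $Gx$ correspond to $H$-equivariant germs $f$ on $\Sigma$, through $[g,\sigma]\mapsto gf(\sigma)$.

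Suppose that $x,\dots,\varphi^{k-1}x$ lie in distinct orbits. Using invariant cutoffs, we can prescribe the germs of $h,\dots,h\circ\varphi^{k-1}$ along $Gx$ independently, changing $h$ only near these $k$ orbits. In particular, their values and slice derivatives range freely over $V^H\times\operatorname{Hom}_H(\Sigma,V)$. Small changes of these data need only small changes of $h$.

### A.2 Generic Equivariant Dynamics

At an orbit of period $p$ and drift $\gamma$, the *return map* is $R=D(\gamma^{-1}\varphi^p)_x$. The orbit is *hyperbolic* if the map induced by $R$ on $T_xM/T_x(Gx)$ has no eigenvalue of modulus one. A *relative equilibrium* of a vector field is a group orbit preserved by its flow.

**Theorem A.1 (Field, 1980; see also Field, 2007).** *For a dense set of equivariant diffeomorphisms of $M$, every periodic group orbit is hyperbolic. For a dense set of equivariant vector fields, every relative equilibrium is hyperbolic, and the induced flow on $M/G$ has at most countably many nonconstant periodic trajectories.*

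## B Proofs of The Infimum of Symmetry along Trajectories (§3)

**Lemma B.1.** *If a closed subgroup $\Gamma$ satisfies $\mathfrak g^\Gamma\subseteq\operatorname{Lie}\Gamma$, then it normalizes only finitely many saturated subgroups.*

*Proof.* A saturated $K$ is the stabilizer of a tuple spanning $V^K$, so it is an isotropy group in $V^{\dim V}$. Hence there are finitely many conjugacy classes of saturated subgroups.

The conjugates of a given $K_0$ that are normalized by $\Gamma$ are the $\Gamma$-fixed points of $G/N_G(K_0)$. They form a compact submanifold whose tangent space at $K$ is $(\mathfrak g/\operatorname{Lie}N_G(K))^\Gamma$. By complete reducibility, this space is the image of $\mathfrak g^\Gamma$. It is zero, since $\mathfrak g^\Gamma\subseteq\operatorname{Lie}\Gamma\subseteq\operatorname{Lie}N_G(K)$. The fixed-point set is therefore finite. ∎

### B.1 Proof of Theorem 3.1

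(a) Let $w\in W_H$, and let $T$ be a maximal torus of its centralizer. Let $A$ be the closed abelian group generated by $w$ and $T$. By maximality, $T$ is the identity component of $A$, so $w$ generates $A/T$.

For each nontrivial character $\chi$ of $A$, the set $\{t\in T:\chi(wt)=1\}$ is null. There are countably many characters. Hence $wt$ generates a dense subgroup of $A$ for almost every $t$, and in particular for some $t$ arbitrarily close to the identity.

For a lift $\gamma$ of such a $wt$, the group $\Gamma$ is the preimage of $A$ in $N_G(H)$. If $\xi\in\mathfrak g^\Gamma$, then $\exp(\mathbb R\xi)$ centralizes $\Gamma$ and so lies in $N_G(H)$. Its image in $W_H$ commutes with $w$ and $T$, and hence lies in $T$ by maximality. Thus $\xi\in\operatorname{Lie}\Gamma$.

(b) We first treat the infinite sequence. The span of $\{\gamma^kv_0:k\ge0\}$ is $\Gamma$-invariant. Its pointwise stabilizer $K$ is therefore saturated, contains $H$, and is normalized by $\Gamma$. By Lemma B.1, $K$ belongs to a finite list that does not depend on $v_0$.

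Exclude those subspaces $V^K$ from this list that are proper in $V^H$. For every remaining $v_0$ we have $V^K=V^H$, and so $K=\widehat H$. Thus the infinite sequence has stabilizer $\widehat H$ outside a null set $Z\subset(V^H)^p$.

We now shorten the sequence. For $g\in G$, put
$$E_j(g)=\{(v_0,\dots,v_{p-1}):gv_i=v_i\text{ for }0\le i<j\}.$$
This subspace depends only on $gH$. With the linear shift $S(v_0,\dots,v_{p-1})=(v_1,\dots,v_p)$, we have $E_{j+1}=E_1\cap S^{-1}E_j$. So the decreasing chain $E_0\supseteq E_1\supseteq\cdots$ is constant from its first repetition onward. For $g\notin\widehat H$, it follows that either $E_n(g)\subseteq Z$ or $\operatorname{codim}E_n(g)\ge n$.

Near a coset of the second kind, $n$ of the linear equations defining $E_n(g)$ remain independent. The pairs $(gH,\mathbf v)$ with $gH$ of the second kind and $\mathbf v\in E_n(g)$ thus lie in countably many submanifolds of codimension $n$ in $G/H\times(V^H)^p$. Since $n>\dim G/H$, their projection to $(V^H)^p$ is null.

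Outside this projection and $Z$, no $g\notin\widehat H$ fixes the first $n$ terms. Every element of $\widehat H$ fixes them. ∎

## C Proofs of Computation of the Context Length (§4)

### C.1 Proof of Proposition 4.1

The embedding shows that each $H=G_x$ is saturated. A saturated $K\supsetneq H$ therefore has $\dim V^K<\dim V^H$. Also $q_x+\alpha(H,K)\le q_x+\dim G/H\le d$. This gives (C1).

In (C2) we have $V^H\ne0$, since otherwise the embedding would send both $x$ and $y$ to zero. Also $q_x+(q_y+\dim W_H)\le q+d$. This gives (C2).

The differential of the embedding injects $T_xM$ into $V^t$, so $b_U\ge1$. Together with $a_U\le d$, this gives (C3). ∎

### C.2 Detailed Calculation in Example 4.2

In the first three rows $q_x=d-3$ and $\dim W_H=3$. Condition (C2) reads $n\dim V>2d-3$, and it implies (C3). It remains to evaluate (C1).

- **$SO(3)$, vector.** The nontrivial saturated groups are conjugate to $SO(2)$ or $SO(3)$. They give $2n>d-1$ and $3n>d-3$, which both follow from (C2).
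- **$O(3)$, vector.** They are the pointwise stabilizers of a plane, a line and the origin. They give $n>d-1$, $2n>d-1$ and $3n>d-3$.
- **$SO(3)$, quadrupole.** A half-turn fixes a three-dimensional subspace, and every other nontrivial rotation fixes a line. The saturated group $C_2$ has $\alpha=2$ and gives $2n>d-1$. All other nontrivial saturated groups have $\dim V^K\le2$ and $\alpha\le3$. Their conditions and (C2) follow from $2n>d-1$.

In the last row $q_x=d$. Condition (C1) reads $n>d$, and it implies the other two.

In each row, the listed length minus one still exceeds $o$, so Theorem 5.1 excludes it. Shorter windows are excluded too, because $\Phi_{n+1}$ is an embedding whenever $\Phi_n$ is.

## D Proofs of Density of Delay Embeddings (§5)

As in Takens' proof, we treat short periodic orbits first and then perturb the sensor elsewhere. Fix $n>o$, write $\Phi=\Phi_n$, and set
$$P(\varphi)=\{x:\varphi^jx\in Gx\text{ for some }1\le j\le2n\}.$$
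This set is closed and is invariant under $G$ and $\varphi$.

Call a system *admissible* if every orbit in $P$ is hyperbolic and, for vector fields, is a relative equilibrium. Admissible systems are dense by Theorem A.1. For vector fields, one also rescales time slightly so that no nonconstant periodic trajectory in $M/G$ has rational period.

### D.1 Some Results on Perturbation

**Lemma D.1.** *For an admissible system, $P$ is a finite union of orbits. If $\varphi'$ is close enough to $\varphi$ and permutes these orbits in the same way, then $P(\varphi')=P(\varphi)$ and the orbits remain hyperbolic.*

*Proof.* Hyperbolicity persists by continuity. Suppose that one of the other assertions fails. By compactness, there are $j\le2n$, maps $\varphi_\nu\to\varphi$ and points $y_\nu\to x\in P$ such that
$$y_\nu\notin Gx,\qquad \varphi_\nu^j(y_\nu)\in Gy_\nu,\qquad \varphi_\nu^j(Gx)=Gx .$$
For the finiteness assertion, take $\varphi_\nu=\varphi$.

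After translating by $G$ and passing to a subsequence, we may write $y_\nu=\iota(\sigma_\nu)$ with $\sigma_\nu/|\sigma_\nu|\to\sigma$. For every $k\in\mathbb Z$, the invariant function $[g,\tau]\mapsto|\tau|$ takes the value $|\sigma_\nu|$ at $\varphi_\nu^{jk}(y_\nu)$.

Divide by $|\sigma_\nu|$ and apply Taylor's formula. In the limit, $|L^{jk/p}\sigma|=1$ for all $k\in\mathbb Z$, where $p$ is the period of $Gx$ and $L$ is the induced return map. A hyperbolic linear map has no nonzero bounded two-sided orbit, so this is a contradiction. ∎

**Lemma D.2.** *Let $Z$ be a manifold and $E$ a finite-dimensional vector space. Let $\Lambda_z:\mathcal H\to E$ be linear surjections, with $\Lambda_zh$ jointly continuous and smooth in $z\in Z$. Let $B\subset E$ be a countable union of submanifolds of codimension greater than $\dim Z$. Then a residual set of $h$ satisfies $\Lambda_zh\notin B$ for all $z$.*

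*Proof.* Each point has a neighborhood $Z_0$ on which the maps $\Lambda_z$ are onto when restricted to one finite-dimensional subspace $F\subset\mathcal H$. For any $h$, the map $(z,f)\mapsto\Lambda_z(h+f)$ is a submersion on $Z_0\times F$. The preimage of $B$ has dimension less than $\dim F$, so its projection to $F$ is null.

Avoiding a compact subset of $B$ over a compact subset of $Z_0$ is therefore an open dense condition. Countably many such conditions cover $Z\times B$. ∎

The next lemma gives immersion on periodic orbits without extra readings. Fix $\gamma\in N_G(H)$, an integer $p\ge1$ and an $H$-representation $\Sigma$. Call $L\in\operatorname{End}(\Sigma)$ *twisted* if $Ls=(\gamma^{-1}s\gamma)L$ for all $s\in H$. Twisted maps form a vector space $\mathcal L$. For $L\in\mathcal L$ and $C=(C_j)\in\operatorname{Hom}_H(\Sigma,V)^p$, define an $H$-linear map $J_{L,C}:\Sigma\to V^n$ by
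$$(J_{L,C}\,\sigma)_{kp+j}=\gamma^kC_jL^k\sigma,\qquad 0\le j<p,\quad 0\le kp+j<n .$$

**Lemma D.3.** *Suppose that $\mathcal L$ contains an invertible map. Let $O\subseteq V^n$ be an $H$-subrepresentation such that every irreducible $U\subseteq\Sigma$ has multiplicity at most $nb_U$ in $O\oplus\Sigma$. Then $J_{L,C}$ induces an injection $\Sigma\to V^n/O$ for all $(L,C)$ in a nonempty Zariski-open set.*

*Proof.* Injectivity is a Zariski-open condition, so one example suffices.

An invertible twisted map permutes the irreducible types in $\Sigma$ and preserves their multiplicities. Hence $\Sigma$ is a direct sum of *blocks*, each containing one copy of every type in one cycle of this permutation. Each block carries an invertible twisted map. We define $(L,C)$ one block at a time.

Let $O'$ be the sum of $O$ and the images already constructed. Let $\Sigma_1$ be the next block, with invertible twisted map $L_1$. Consider the pairs $(\lambda L_1,C)$ with $\lambda\in\mathbb R$ and $C\in\operatorname{Hom}_H(\Sigma_1,V)^p$.

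Fix an irreducible $U\subseteq\Sigma_1$, and suppose that $J_{\lambda L_1,C}(U)\subseteq O'$ for all these pairs. Take only $C_j$ nonzero and extract the coefficient of $\lambda^k$. This shows that $O'$ contains $\gamma^kC_jL_1^k(U)$, placed in the single coordinate $kp+j$.

As $C_j$ varies, $\gamma^kC_jL_1^k$ ranges over all of $\operatorname{Hom}_H(\Sigma_1,V)$. So $O'$ contains the whole $U$-isotypic component of $V^n$. This is impossible, because $U$ has multiplicity less than $nb_U$ in $O'$.

Thus $J_{\lambda L_1,C}(U)\not\subseteq O'$ on a nonempty Zariski-open set of $(\lambda,C)$. Intersect these sets over the constituents of $\Sigma_1$. The constituents are pairwise non-isomorphic, so the resulting map $\Sigma_1\to V^n/O'$ is injective. ∎

### D.2 Proof of Theorem 5.1: Sufficiency

Assume (C1)–(C3). Taking $K=\widehat H$ in (C1) shows that every isotropy group $H$ of $M$ is saturated. Embeddings form an open set, so it remains to prove density. Start from an admissible system and any sensor.

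**Step 1: periodic orbits.** We arrange that $\Phi$ preserves isotropy and has injective differential at each point of $P$, and that it separates the orbits of $P$. These are finitely many open conditions, so we can obtain them one at a time.

Fix $x\in P$ with isotropy $H$, period $p$ and drift $\gamma$. Take a tube around $Gx$ that misses the other orbits of $P$. For $\xi\in\mathfrak g^H$ and $A\in\operatorname{End}_H(\Sigma)$, consider the equivariant local flow
$$[g,\sigma]\mapsto[g\exp(t\xi),\,e^{tA}\sigma].$$
Let $Y$ be its generator multiplied by an invariant cutoff equal to one near $Gx$, and let $\psi$ be the time-one map of $Y$.

We perturb a diffeomorphism $\varphi$ to $\psi\circ\varphi$, and a vector field $X$ to $X+Y$. By Lemma D.1, small $(\xi,A)$ keep the system admissible and leave $P$ unchanged.

*(a) Isotropy.* Take $A=0$. For a diffeomorphism, the drift becomes $\gamma\exp\xi$. For a vector field, we have $p=1$ and $X(x)=\eta x$ with $\eta\in\mathfrak g^H$, and the drift becomes $\exp(\eta+\xi)$.

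The space $\mathfrak g^H$ maps onto $\operatorname{Lie}W_H$, and the exponential map is a local diffeomorphism on a dense open set. In both cases, arbitrarily small $\xi$ therefore realize a nonempty open set of drift classes. By Theorem 3.1(a), we can make the drift regular.

By Theorem 3.1(b), a small change of the $p$ free values $h(\varphi^jx)$ now gives $G_u=H$, where $u=\Phi(x)$.

*(b) Immersion.* On $T_x(Gx)$, the return map satisfies $R^k(\zeta x)=(\operatorname{Ad}_{\gamma^{-k}}\zeta)x$ for $\zeta\in\mathfrak g$. Its eigenvalues there have modulus one. By hyperbolicity, the sum $\Sigma$ of the stable and unstable subspaces of $R$ is a complement of $T_x(Gx)$.

This complement is $H$-invariant, because $R$ is twisted and $H$ acts isometrically for an invariant metric. Use it as the slice, and put $L=R|_\Sigma$. Equivariance gives
$$h\circ\varphi^{kp+j}=\gamma^k\circ(h\circ\varphi^j)\circ(\gamma^{-1}\varphi^p)^k .$$
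Hence $D\Phi_x|_\Sigma=J_{L,C}$, with $C_j=D(h\circ\varphi^j)_x|_\Sigma$.

Now perturb with $\xi=0$, which leaves $\gamma$ and $u$ unchanged. For a diffeomorphism, $L$ becomes $e^AL$. For a vector field, take $\gamma=\exp\eta$ with $\eta\in\mathfrak g^H$ and $X(x)=\eta x$. Then $R=e^B$, where $B$ is the linearization at $x$ of $X$ minus the action field of $\eta$. This $B$ commutes with $H$ and with $R$, so it preserves $\Sigma$, and $L$ becomes $\exp(B|_\Sigma+A)$. In both cases, arbitrarily small $A$ realize a nonempty open subset of $\mathcal L$. The maps $C_j$ can then be varied freely without changing $u$.

Since $G_u=H$, the differential $D\Phi_x$ maps $T_x(Gx)$ isomorphically onto $O=\mathfrak gu$. Condition (C3) gives $a_U\le nb_U$. Lemma D.3 thus provides a small perturbation with $D\Phi_x$ injective.

*(c) Separation.* Once (a) has been done for all orbits of $P$, orbits of different types have disjoint images. For two orbits $Gx\ne Gy$ of the same type $(H)$, condition (C2) gives $V^H\ne0$. A small change of $h(x)$ then makes $|h(x)|\ne|h(y)|$.

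From now on the system is fixed. We show that the remaining properties hold for a residual set of sensors.

**Step 2: isotropy and immersion outside $P$.** Take a disc $\iota(\Sigma^H)$ from the countable family of §A.1. If $x=\iota(z)\notin P$, the points $x,\dots,\varphi^{n-1}x$ lie in distinct orbits. So the linear map
$$h\mapsto\big(\Phi(x),\,D(\Phi\circ\iota)_z\big)\in(V^H)^n\times\operatorname{Hom}_H(\Sigma,V^n)$$
is onto. There are two kinds of bad pairs $(u,C)$.

- Those with $G_u\ne H$. Here $G_u$ is saturated, so (2) and (C1) give codimension greater than $q_x$.
- Those with $G_u=H$ for which the induced map $\Sigma\to V^n/\mathfrak gu$ is not injective. Let $U$ have multiplicity $s\ge1$ in $\Sigma$. The $U$-part of this map is a $t\times s$ matrix over a division algebra of dimension $e_U$, where $t=nb_U-(a_U-s)$. The non-injective matrices have real codimension $e_U(t-s+1)$, which exceeds $q_x$ by (C3).

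The disc has dimension $q_x$, so Lemma D.2 excludes both kinds.

**Step 3: separation of the remaining orbits.** Now $\Phi$ preserves isotropy everywhere. If $\Phi(x)=\Phi(y)$ with $x\ne y$, then $G_x=G_y$ and $Gx\ne Gy$. By Step 1, we may assume $y\notin P$.

After translating both points, we have $x=\iota(z)$ and $y=w\,\iota'(z')$, for two discs of our family with the same $H$ and some $w\in W_H$. The triples $(z,z',w)$ with $Gx\ne Gy$ and $y\notin P$ form a manifold of dimension $q_x+q_y+\dim W_H$.

We claim that, at each such triple, the map $h\mapsto\Phi(x)-\Phi(y)\in(V^H)^n$ is onto. If the windows of $x$ and $y$ share no orbit, the free readings along the window of $y$ suffice.

Otherwise $x\notin P$ as well. After possibly exchanging the two points, $y=w'\varphi^jx$ with $1\le j<n$ and $w'\in W_H$. The values $v_i=h(\varphi^ix)$ for $0\le i<n+j$ are free. We can then prescribe all the differences $v_i-w'v_{i+j}$ by solving downward from $i=n-1$. This proves the claim.

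By (C2) and Lemma D.2 with $B=\{0\}$, a residual set of sensors has no such coincidence. Since $\mathcal H$ is a Baire space, we can meet all these requirements arbitrarily close to the sensor from Step 1. Then $\Phi$ is an injective immersion of a compact manifold, which proves statement 1.

For statement 3, apply Steps 2 and 3 to a map in $C_G^\infty(M,V^n)$, with $P=\varnothing$. The required surjectivity follows directly from §A.1. ∎

### D.3 Proof of Theorem 5.1: Necessity

Assume statement 1. Fix a point $x$, or a pair $x,y$ as in (C2) with $q_y\ge q_x$. Moving a point within its disc changes none of the numbers in the conditions.

Take an admissible system. If $q_x>0$, move $x$ out of $P$. If $q_y>0$, move $y$ out of $P$ and out of the orbits of $\varphi^ix$ for $|i|<n$. Each moved point now has a window of $n$ distinct orbits, and these are disjoint from the window of the other point.

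These properties persist under small perturbations of the system. By statement 1, we may therefore also assume that $\Phi$ is an embedding. Put $u=\Phi(x)$, so that $G_u=H$ and $H$ is saturated.

By changing $h$, we can prescribe any germ of $\Phi$ at each moved point. We show that, if a condition fails, suitable germs make every nearby equivariant map a non-embedding. This contradicts statement 1.

**Failure of (C1).** Apply Theorem 3.1(b) with $p=n$ to both $K$ and $H$. It shows that $K$ is an isotropy group in $V^n$, and that almost every point of $(V^H)^n$ has isotropy $H$. By (2), the points of type $(K)$ in $(V^H)^n$ contain a submanifold $B$ with
$$1\le\operatorname{codim}B\le q_x .$$

Choose a germ at $x$ whose restriction to the disc meets $B$ transversally at $x$. The intersection persists under perturbation. At an intersection point the symmetry strictly increases, so the map is not injective.

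**Failure of (C2).** The points $\Phi(x)$ and $\Phi(y)$ generate distinct free $W_H$-orbits in $(V^H)^n$. At least one of them lies in a sphere of positive radius, so $n\dim V^H>\dim W_H$. Failure of (C2) therefore forces $q_y>0$.

The orbit $W_Hu$ has codimension at most $q_x+q_y$ in $(V^H)^n$. Prescribe the value $u$ at $y$, and keep the value $u$ at $x$. Choose the derivatives along the two discs so that together they span a complement of $T_u(W_Hu)$. Then
$$(z,z',w)\mapsto\Phi(\iota z)-w\,\Phi(\iota'z')$$
is a submersion at its zero $(0,0,e)$. A nearby zero persists under perturbation, and it identifies points of different orbits.

**Failure of (C3).** The embedding gives $nb_U\ge a_U$, so failure forces $q_x>0$. Let $\pi$ be the orthogonal projection of $\Sigma$ onto $U$, and let $\sigma^H$ be the component of $\sigma$ in $\Sigma^H$. Put $C=D(\Phi\circ\iota)_0$. For a linear map $\beta:\Sigma^H\to\operatorname{Hom}_H(U,V^n)$, prescribe the germ
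$$f(\sigma)=u+C(\sigma-\pi\sigma)+\beta(\sigma^H)\,\pi\sigma .$$

Let $D(z)\in\operatorname{Hom}_H(\mathfrak g/\mathfrak h\oplus\Sigma,V^n)$ be the resulting differential at $\iota(z)$, for $z\in\Sigma^H$. Then $\ker D(0)=U$. Near $D(0)$, the $H$-linear maps with kernel isomorphic to $U$ form a submanifold. Its normal space is
$$\operatorname{Hom}_H(U,\operatorname{coker}D(0)),\qquad\text{of dimension }e_U(nb_U-a_U+1)\le q_x .$$

Differentiating $f$ gives $D(z)|_U=\beta(z+\pi z)$, whether or not $U$ is trivial. The map $z\mapsto z+\pi z$ is invertible on $\Sigma^H$. Choose $\beta$ so that it maps onto the normal space. Then $z\mapsto D(z)$ meets the submanifold transversally, and every nearby map fails to be an immersion.

This proves that statement 1 implies statement 2. The same three constructions, applied to an embedding in $C_G^\infty(M,V^n)$, show that statement 3 implies statement 2. ∎

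### D.4 Proof of Corollaries 5.2 and 5.3

A window map that is an embedding is itself an equivariant embedding into $V^n$. The converse in Corollary 5.2 follows from Proposition 4.1 and Theorem 5.1, since $o\le d$.

For Corollary 5.3, suppose first that $\Phi_n$ is an embedding. Extend $h\circ\varphi^n\circ\Phi_n^{-1}$ smoothly from $\Phi_n(M)$ to $V^n$, and average over $G$. The result is an equivariant exact forecaster.

If (C1)–(C3) fail, Theorem 5.1 gives a nonempty open set of pairs for which $\Phi_n$ is not an embedding. By Corollary 5.2, we may shrink this set so that $\Phi_m$ is an embedding throughout it, for some $m>n$. If an exact forecaster existed there, iterating it would give $\Phi_m=F'\circ\Phi_n$ with $F'$ smooth. Then $\Phi_n$ would be an injective immersion, which is a contradiction. ∎
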